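# COEFFICIENT-INDEPENDENT EIGENVALUE BOUNDS AND A RELATED ORDERING STRATEGY FOR MODIFIED INCOMPLETE FACTORIZATIONS OF SPARSE STIELTJES MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordering strategy is given for the modified incomplete factorization that alters only diagonal entries, which is MIC(0) when the matrix graph has no triangles. It applies to every Stieltjes matrix of order $n$ with a bounded number of nonzeros per row, whatever its graph and its entries. In this ordering, the unperturbed factorization gives an $i$-th largest eigenvalue between $1$ and $n^{1+o(1)}/i$. The conjugate gradient method then needs at most $n^{1/3+o(1)}\ln(2/\varepsilon)$ iterations in exact arithmetic. No ordering improves either exponent over this class, singular matrices included. Further, there are five-point matrices with Jacobi condition number $O(h^{-2})$ for which every ordering and every diagonal factor leave a condition number of order at least $h^{-4/3}$.

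**Key words.** Preconditioning, modified incomplete factorization, orderings, conjugate gradients, low-stretch decompositions

## 1. Introduction

Let
$$Ay=b \tag{1.1}$$
be a consistent system whose matrix is a Stieltjes matrix, that is, symmetric and nonnegative definite with nonpositive offdiagonal entries. Write $A=D-E-F$, with $D$ diagonal and $F=E^t$ strictly upper triangular. We study the conjugate gradient method with the preconditioner
$$B=(P-E)P^{+}(P-F), \tag{1.2}$$
where $P$ is diagonal and $P^+$ is its pseudoinverse. Modified incomplete factorizations obtain $P$ from a row sum condition. For model elliptic problems they lower the condition number from $O(h^{-2})$ to $O(h^{-1})$ [7, 11].

Beyond such problems, the bounds are conditional on the ordering. Notay [13] proves that the spectrum of the unperturbed method lies in $[1,\ell+2]$ whenever
$$(E-F)x\le Ax. \tag{1.3}$$
Here $x$ is the vector in the row sum condition and $\ell$ is the length of a longest increasing path. He points out that no procedure is known for finding an ordering that meets this condition, even approximately, and that the existence of one is also open. The graph embedding analyses [4, 10] likewise start from a given ordering. The orderings of [5, 6] are assessed by experiment. The recursive red-black method [14] has a proved bound, but it uses fill-in and a rectangular grid.

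The underlying question is what a choice of ordering can guarantee when nothing is assumed about the mesh or the coefficients. We answer it for (1.2), up to factors $n^{o(1)}$, when the number of nonzeros per row is bounded.

- An ordering can always be computed for which the eigenvalues of the preconditioned matrix have sum at most $n^{1+o(1)}$. The unperturbed method then needs $n^{1/3+o(1)}\ln(2/\varepsilon)$ iterations in exact arithmetic (Theorem 2).
- For some five-point matrices, the condition number is at least $n/4000$ for every ordering and every positive $P$. The bound $O(h^{-1})$ can be out of reach even when $\kappa(D^{-1}A)=O(h^{-2})$ (Theorem 3). On other graphs, the best possible gain over diagonal scaling is only polylogarithmic (Theorem 4).
- For some singular graph Laplacians, the unperturbed method needs $n^{1/3}$ iterations in every usable ordering (Theorem 5).

The closest earlier result concerns a different preconditioner. Spielman and Woo [15] obtain the exponent $1/3$ from a trace bound for the low-stretch spanning trees introduced in [1], and we follow their passage from the trace to the iteration count. We also borrow the carving of balls with exponentially distributed radii from Bartal [3]; see [8] for related decompositions of directed graphs.

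These constructions do not apply directly to (1.2). A tree preconditioner discards the edges it does not want, while (1.2) keeps every edge at its original weight. The main work below is to control these edges through the ordering alone. Factorizations that sample and reweight fill-in have better complexity [12], and no improvement on them is claimed.

**General terminology and notation.** The matrix $A$ is irreducible of order $n\ge2$; reducible matrices are treated block by block. The largest number of nonzeros in a row is $d$, and $e=(1,\dots,1)^t$. The symbol $\kappa$ denotes the ratio of the largest to the smallest positive eigenvalue. Probability and expectation are written $\mathbb P$ and $\mathbb E$.

## 2. The factorization and its quadratic form

Let $x>0$ satisfy $Ax\ge0$, and let $\Lambda\ge0$ be a diagonal matrix of perturbations. The entries $p_1,\dots,p_n$ of $P$ are computed in turn from
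$$Px=(I+\Lambda)Dx-EP^+Fx. \tag{2.1}$$
This is the factorization of [13] with $\beta=0$. It coincides with MIC(0) for graphs without triangles, such as five-point and seven-point grids. It is called *unperturbed* when $\Lambda=0$. For singular $A$, which means $Ax=0$, we consider only $\Lambda=0$.

Multiplying $A$, $P$ and $B$ on both sides by $\operatorname{diag}(x)$ leaves the spectrum unchanged, so we take $x=e$. With $q=(P-F)e$, induction on (2.1) gives
$$q=Ae+\Lambda De+EP^+q\ \ge\ Ae. \tag{2.2}$$
Hence $B=P-E-F+EP^+F$. The matrix $B-A-\Lambda D$ has zero row sums and the same offdiagonal entries as $EP^+F$. Therefore
$$y^tBy=y^tAy+y^t\Lambda Dy-\sum_u p_u^+\sum_{u<v<v'\le n}a_{uv}a_{uv'}(y_v-y_{v'})^2. \tag{2.3}$$

We write $\nu_1\ge\nu_2\ge\cdots$ for the eigenvalues of $B^{-1}A$. In the singular case, our orderings will give $B$ the same null space as $A$. The $\nu_i$ are then the $n-1$ eigenvalues of the pencil modulo $e$, obtained by deleting the last row and column of both matrices.

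## 3. Graph notation and random walks

Give the edge $\{u,v\}$ the weight $w_{uv}=-a_{uv}$. If $A$ is regular, add a node $o=n+1$ with weights $w_{uo}=(Ae)_u$. If $A$ is singular, let $o$ be any node, and number it last. Edges of weight zero are omitted.

The resulting graph, with node set $V$, is connected, and every node other than $o$ has at most $d$ neighbours. For vectors with $y_o=0$,
$$y^tAy=\sum_{u<v}w_{uv}(y_u-y_v)^2 .$$

A *successor* of $u$ is a neighbour with a higher number. Suppose that every $u\ne o$ has one, and put
$$f_u=\sum_{v>u}w_{uv},\qquad \pi_{uv}=w_{uv}/f_u\quad(v>u).$$
The *walk* $W_0,W_1,\dots$ moves from $u$ to a successor $v$ with probability $\pi_{uv}$, and stops at $o$. Let $h_z(u)$ be the probability that the walk from $u$ visits $z$. Define
$$\phi(u)=\big(h_z(u)/f_z\big)_{z\ne o},\qquad \delta(u,v)=\|\phi(u)-\phi(v)\|_1 .$$

**LEMMA 1.** *If every $u\neq o$ has a successor, then*
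$$\sum_i\nu_i\le\sum_{u<v}w_{uv}\,\delta(u,v).$$
*If moreover $\Lambda=0$, then $\nu_i\ge1$ for all $i$.*

*Proof.* By (2.2), $p_u\ge f_u$. In (2.3), drop the term in $\Lambda$, replace $p_u$ by $f_u$, and allow $v'=o$ in the last sum. None of these steps increases the right side. The formula for a variance then gives, for $y_o=0$,
$$y^tBy\ \ge\ \sum_{u\ne o}f_u\Big(y_u-\sum_{v>u}\pi_{uv}y_v\Big)^2=:y^t\hat By .$$
On $V\setminus\{o\}$, the inverse of $I-(\pi_{uv})$ has $(u,z)$ entry $h_z(u)$. Thus $\hat B$ is positive definite, and
$$\sum_i\nu_i\le\operatorname{tr}(\hat B^{-1}A)=\sum_{u<v}w_{uv}\sum_{z\ne o}\frac{(h_z(u)-h_z(v))^2}{f_z}.$$
The first claim follows from $|h_z(u)-h_z(v)|\le1$. The second follows from (2.3). □

A *hierarchy* is a sequence of partitions of the ordered set $V$ into intervals, called *clusters*, each partition refining the next. Level $0$ consists of singletons, and the top level consists of $V$. The *children* of a cluster are the clusters one level below that it contains. We use the following terms.

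- The *root* of a cluster is its highest-numbered node.
- The *rank* $r(u)$ of $u\ne o$ is the highest level at which $u$ is a root.
- For $u\ne v$, $k(u,v)$ is the highest level at which $u$ and $v$ lie in different clusters.

Each child of a cluster also carries a nonnegative integer, its *round*. The child containing the root of its parent is the only one with round $0$. Among the children of one parent, rounds do not increase as node numbers increase.

## 4. The ordering strategy

We first prove an upper eigenvalue theorem under three local conditions, and then give an algorithm that enforces them. The constants are
$$N=n+1,\quad L=\ln(8N),\quad \alpha=57d^2L^2,\quad \gamma=\exp\sqrt{\ln N\,\ln\alpha},$$
$$T=28d\gamma L^2,\qquad M=3\alpha\gamma^2,\qquad H=4d\gamma M. \tag{4.1}$$
Note that $\gamma\ge2$. Level $k$ has the scale $\rho_k=\gamma^k\rho_0$, where $\rho_0>0$.

**THEOREM 1.** *Consider a hierarchy whose rounds are at most $T$. For $u\ne o$, let $X_u$ be its cluster of level $r(u)+1$, and put $\omega(u)=\rho_{r(u)+1}$. Assume that every $u\neq o$ has a successor $u^*\in X_u$ such that*

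*(C1) $u^*$ lies in a child of $X_u$ with a smaller round than the child containing $u$, and $w_{uu^*}\ge w_{uv}$ for all successors $v$ of $u$;*

*(C2) $w_{uu^*}\,\omega(u)\ge1$;*

*(C3) $H\,w_{uv}\,\rho_{k(u,v)}\le w_{uu^*}\,\omega(u)$ for all successors $v\notin X_u$.*

*Then*
$$\sum_i\nu_i\le4\gamma M\sum_{u<v}w_{uv}\,\rho_{k(u,v)}. \tag{4.2}$$

*Proof.* The conditions imply
$$\pi_{uu^*}\ge\frac1d,\qquad \frac1{f_u}\le\omega(u),\qquad \sum_{v>u,\ v\notin X_u}\pi_{uv}\,\rho_{k(u,v)}\le\frac dH\,\omega(u). \tag{4.3}$$
Let $X$ be a cluster of level $k$ with root $a$. Every $z\in X\setminus\{a\}$ has $X_z\subset X$. Start the walk at $u\in X$, and let $\tau$ be the first time at which it is at $a$ or outside $X$.

*Step 1.* We prove by induction on $k$ that
$$\mathbb E\sum_{t<\tau}\omega(W_t)\le M\rho_k. \tag{4.4}$$
This is trivial for $k=0$.

An edge from $z\in X$ to $v\notin X$ has $k(z,v)\ge k$. So at any level where (4.4) holds, the last inequality of (4.3) gives
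$$\mathbb P(W_\tau\notin X)\le dM/H\le1/2 .$$

Now consider a child of level less than $k$ and of positive round. From any of its nodes, the walk reaches its root $z$ with probability at least $1/2$. It then moves to $z^*$, and so to a smaller round, with probability at least $1/d$. Rounds never increase along the walk inside one parent. The walk therefore visits on average at most $2d$ children of each positive round, and at most $2dT+1\le\alpha\gamma$ children in all.

The walk never returns to a cluster it has left. By the Markov property, it visits on average at most $(\alpha\gamma)^i$ clusters of level $k-i$ in $X$. Each of them contains at most one node of rank $k-i$, and there are at most $N$ nodes. Hence
$$\mathbb E\sum_{t<\tau}\omega(W_t)\le\gamma\rho_k\sum_{i\ge1}\gamma^{-i}\min\big(N,(\alpha\gamma)^i\big).$$
Split the sum at $K=\lceil\ln N/\ln\gamma\rceil$. It is at most $2\alpha^K+1$, and $\alpha^K\le\alpha\gamma$ by the choice of $\gamma$. This proves (4.4).

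*Step 2.* We prove that
$$\delta(u,a)\le2M\rho_k \tag{4.5}$$
by downward induction on the number of $u$, for all levels at once. The case $u=a$ is trivial. Otherwise, with $e_z$ the unit vectors,
$$\phi(u)=\mathbb E\sum_{t<\tau}\frac{e_{W_t}}{f_{W_t}}+\mathbb E\,\phi(W_\tau),$$
so that
$$\delta(u,a)\le\mathbb E\sum_{t<\tau}\frac1{f_{W_t}}+\mathbb E\,\delta(W_\tau,a).$$

Suppose the walk leaves $X$ by a step from $z$ to $v$. Then $v$ and $a$ lie in one cluster of level $k(z,v)+1$, and both have higher numbers than $u$. The induction hypothesis, used through the root of that cluster, gives $\delta(v,a)\le4\gamma M\rho_{k(z,v)}$. By (4.3) and (4.4),
$$\delta(u,a)\le\Big(1+\frac{4d\gamma M}{H}\Big)\mathbb E\sum_{t<\tau}\omega(W_t)\le2M\rho_k .$$

Finally, (4.5) gives $\delta(u,v)\le4\gamma M\rho_{k(u,v)}$ for every edge, and Lemma 1 gives (4.2). □

**Arc lengths.** Condition (C3) requires a large gap between the edges that a node uses inside a cluster and those that lead out of it. The weights need not have such a gap. We create one by giving different lengths to the two directions of an edge.

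For $u\ne o$, list all its neighbours $v_1,v_2,\dots$ by nondecreasing weight, and set
$$c_{uv_i}=\min_{j\le i}\ H^{j-1}/w_{uv_j}.$$
Then
$$1\le w_{uv}c_{uv}\le H^{d-1}, \tag{4.6}$$
$$c_{uv}>c_{uv'}\ \Longrightarrow\ H\,w_{uv}c_{uv}\le w_{uv'}c_{uv'}\quad\text{and}\quad w_{uv}<w_{uv'}. \tag{4.7}$$
The first relation is immediate. For the second, let $v=v_i$. The minimum defining $c_{uv'}$ must be attained at an index $j>i$. Hence $w_{uv'}c_{uv'}\ge H^{i}\ge Hw_{uv}c_{uv}$, which also forces $w_{uv}<w_{uv'}$.

Each $u\ne o$ carries a *factor* $s_u$, which the algorithm may increase. The current *length* of the arc $u\to v$ is $s_uc_{uv}$.

**ALGORITHM 1.** *Set all $s_u=1$ and $\rho_0=\min c_{uv}$. Take $V$, with centre $o$, as the cluster of the first level whose scale exceeds $\sum c_{uv}$. Working downwards level by level, split each cluster $X$ of level $k+1$, with centre $a$, as follows.*

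*Put $\rho=\rho_k$ and declare all nodes of $X$ free. Call an arc within $X$ **admissible** if its initial length, that is, its length at the start of this splitting, is less than $\rho_{k+1}$.*

*To **carve** at a free node $z$, draw an independent exponential variable $\xi$ of mean $1$. Collect the nodes that have a path to $z$ through free nodes, with every arc shorter than $\rho$ and with total length at most $\xi\rho$. They form a child with centre $z$ and cease to be free. Then, for every $u$ that is still free, set*
$$s_u\leftarrow\max\big(s_u,\ \max_v\rho/c_{uv}\big), \tag{4.8}$$
*where $v$ ranges over the neighbours of $u$ in the new child.*

- *Round $0$: carve at $a$.*
- *Round $t=1,2,\dots$: as long as possible, carve at a free node $z$ that has an admissible arc to a node $z^*$ carved before round $t$, with $w_{zz^*}\ge w_{zv}$ for every $v\in X$ carved so far.*

*When no free node remains, accept the splitting if*

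1. *every $\xi$ was at most $L$;*
2. *no round beyond $T$ was needed;*
3. *no update (4.8) multiplied a factor by more than $4dN$.*

*Otherwise restore the factors and repeat the splitting.*

*At the end, list the children of each cluster in the order of carving, recursively, and number the nodes in the reverse order of this list.*

Lemma 3 of the Appendix shows that each run of a splitting terminates and is accepted with probability at least $1/2$. No arc is shorter than $\rho_0$, so level $0$ consists of singletons. The centre of each cluster comes first in its list and is therefore its root.

**COROLLARY 1.** *The output satisfies (C1)–(C3). With the final factors,*
$$\sum_i\nu_i\le H^d\sum_{u\ne o}s_u. \tag{4.9}$$

*Proof.* Let $v$ be a successor of $u$. At level $k(u,v)$, the cluster of $v$ was carved while $u$ was free. From that moment on, by (4.8),
$$s_uc_{uv}\ge\rho_{k(u,v)}. \tag{4.10}$$

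The node $u$ was chosen as a centre in a positive round of the splitting of $X_u$. This choice supplies $u^*$. Let $\bar s$ be the factor of $u$ at the start of that splitting. Admissibility means $\bar s\,c_{uu^*}<\omega(u)$, and (C2) follows from (4.6).

For a successor $v\notin X_u$, (4.10) gives $\bar s\,c_{uv}\ge\rho_{k(u,v)}\ge\omega(u)$. Thus $c_{uv}>c_{uu^*}$. By (4.7), $w_{uv}<w_{uu^*}$ and
$$Hw_{uv}\rho_{k(u,v)}\le H\bar s\,w_{uv}c_{uv}\le\bar s\,w_{uu^*}c_{uu^*}\le w_{uu^*}\omega(u).$$
This is (C3). The successors inside $X_u$ were all carved before $u$ was chosen, so (C1) holds as well.

Inserting (4.10) and (4.6) into (4.2) bounds its right side by $4d\gamma MH^{d-1}\sum s_u=H^d\sum s_u$. □

It remains to bound the factors independently of the number of levels.

**PROPERTY 1.** *The final factors satisfy $\mathbb E\,s_u\le2(6dL)^d$.*

*Proof.* Let $1=t_0<t_1<\dots<t_m$ be the values taken by $s_u$ in accepted runs. For $i\ge1$ we have $t_i=\rho_{k_i}/c_{uv_i}$, where $k_i$ is a level and $v_i$ is a neighbour separated from $u$ at that level. Call the sequence $(v_i,k_i)_{i\le m}$ a history.

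The $v_i$ are distinct, so $m\le d$. Since $t_{i-1}<t_i\le4dNt_{i-1}$, the values of $t_{i-1}$ and $v_i$ leave at most $1+\log_2(4dN)\le3L$ choices for $k_i$. There are therefore at most $(3dL)^m$ histories of length $m$.

Fix one history. Its $i$-th event is a carving that takes $v_i$ and leaves $u$ free while $s_u=t_{i-1}$. By Lemma 3(a), in an unconditioned run this has probability at most
$$t_{i-1}c_{uv_i}/\rho_{k_i}=t_{i-1}/t_i,$$
given the preceding events. Conditioning on acceptance costs at most a factor $2$ at each level occurring in the history. The history thus has probability at most $2^m/t_m$, and its final factor is $t_m$. Summing over histories gives
$$\mathbb E\,s_u\le\sum_{m=0}^d(6dL)^m\le2(6dL)^d.\qquad\square$$

## 5. Eigenvalue distribution and rate of convergence

**THEOREM 2.** *Let $A$ be an irreducible Stieltjes matrix of order $n$ with at most $d$ nonzeros per row, and let $x>0$ satisfy $Ax\ge0$. With the constants (4.1), put*
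$$S=4n(\alpha^2\gamma^3)^d,$$
*so that $S=n\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big)$ for fixed $d$. There is an ordering for which the unperturbed factorization (1.2), (2.1) satisfies*
$$\sum_i\nu_i\le S,\qquad 1\le\nu_i\le S/i. \tag{5.1}$$
*For regular $A$, the upper bounds hold in the same ordering for every $\Lambda\ge0$. Algorithm 1 finds such an ordering with probability at least $1/2$.*

*In exact arithmetic, the unperturbed preconditioned conjugate gradient method reduces the $A$-(semi)norm of the error by a factor $\varepsilon\in(0,1)$ within*
$$S^{1/3}+\Big\lceil\tfrac12S^{1/3}\ln\tfrac2\varepsilon\Big\rceil \tag{5.2}$$
*iterations.*

*Proof.* By Property 1 and Markov's inequality, with probability at least $1/2$,
$$\sum_us_u\le4n(6dL)^d. \tag{5.3}$$
Since $6dLH=72d^2L\alpha\gamma^3\le\alpha^2\gamma^3$, Corollary 1 and Lemma 1 give (5.1).

For (5.2) we use the bound of Axelsson and Lindskog [2], in the form of [15, Theorem 2.5]. If all but $m$ eigenvalues lie in $[1,U]$ and the others exceed $U$, then $m+\lceil\frac12\sqrt U\ln(2/\varepsilon)\rceil$ iterations suffice. With $U=S^{2/3}$, (5.1) gives $m\le S^{1/3}$. □

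Inequality (5.3) can be tested, so repeating the algorithm makes the guarantee certain. Using Dijkstra's method, one level costs $O(dn\ln n)$ operations on average. If $\chi$ is the ratio of the largest to the smallest edge weight, there are $O(d+\ln(n\chi))$ levels. For fixed $d$, the expected cost of the ordering is thus $O(n\ln n\,\ln(n\chi))$. The bounds (5.1) and (5.2) do not involve $\chi$.

The factor $S/n$ is large at practical sizes, so Theorem 2 is an asymptotic statement. Also, (5.2) relies on the removal of large isolated eigenvalues, which rounding errors delay [9]. The estimate that uses only $\kappa\le S$ gives $n^{1/2+o(1)}\ln(2/\varepsilon)$ iterations, still independently of the coefficients.

## 6. Examples showing the limits of reordering

The first two examples allow an arbitrary positive diagonal $P$. They therefore cover all vectors $x$, all perturbation strategies for (1.2), and SSOR.

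Let $G$ be a connected weighted graph of degree at most $4$, with Laplacian $L_G$ and $D_G=\operatorname{diag}(L_G)$. Take
$$A=L_G+\mu D_G,\qquad0<\mu\le\tfrac14. \tag{6.1}$$
The eigenvalues of $D_G^{-1}L_G$ lie in $[0,2]$, so $\kappa(D^{-1}A)\le3/\mu$.

For these two examples, successors and walks refer to $G$ itself, without the extra node $o$. Thus $f=Fe$, and a walk stops at a node without successors. For a vector $y$, put
$$g_u=y_u-\sum_{v>u}\pi_{uv}y_v\quad\text{if }f_u>0,\qquad g_u=0\quad\text{otherwise},\qquad R(y)=\sum_uf_ug_u^2 .$$

**LEMMA 2.** *For the matrix (6.1), every ordering, every positive diagonal $P$ and every nonzero $y$ with $0\le y\le e$,*
$$\kappa(B^{-1}A)\ge\frac{y^tAy}{20R(y)+10\,e^tAe}.$$

*Proof.* Let $\theta=1/\nu_n$, so that $\theta A-B$ is nonnegative definite. For a heaviest edge $u<v$,
$$2w_{uv}\le p_u+w_{uv}^2/p_u\le b_{uu}+b_{vv}\le\theta(a_{uu}+a_{vv})\le10\,\theta\, w_{uv}.$$
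Hence $\theta\ge1/5$.

With $q_u=p_u-f_u$, we have $\sum q_u^2/p_u=e^tBe\le\theta\,e^tAe$. According as $p_u\ge f_u/2$ or not, $f_u^2/p_u$ is at most $2f_u$ or at most $4q_u^2/p_u$. Since $|g_u|\le1$,
$$y^tBy=\sum_u\frac{(f_ug_u+q_uy_u)^2}{p_u}\le4R(y)+10\sum_u\frac{q_u^2}{p_u}\le\theta\big(20R(y)+10\,e^tAe\big).$$
The result follows from $\kappa=\theta\nu_1\ge\theta\,y^tAy/y^tBy$. □

**Problem 1.** In an $m\times m$ grid, choose a square of $k\times k$ nodes, with $6\le k\le m$. Its vertical edges have weight $1$. The horizontal edges of its top and bottom rows, called the *heavy rows*, have weight $20k$. All other grid edges have a small weight $\eta>0$. Take $\mu=k^{-3}$.

**THEOREM 3.** *If $\eta$ is small enough, this five-point matrix satisfies*
$$\kappa(D^{-1}A)\le3k^3,\qquad\kappa(B^{-1}A)\ge k^2/4000$$
*for every ordering and every positive diagonal $P$.*

*Proof.* Fix an ordering. We first work in the square with $\eta=0$. Put $s=\lfloor k/2\rfloor-1\ge k/4$.

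From the highest-numbered node of each heavy row, follow its column as long as the numbers increase, for at most $s$ steps. This gives two disjoint paths $z_0<\dots<z_t$ and $z'_0<\dots<z'_{t'}$. Name them so that $z_t<z'_{t'}$. On either path, each node but the last has exactly one successor. If $t<s$, then $z_t$ has none.

Define $y$ on the first path by $y_{z_i}=1$ if $t<s$, and by $y_{z_i}=1-i/s$ if $t=s$. At every other node, in decreasing order of the numbers, put $y_u=\sum_v\pi_{uv}y_v$, an empty sum being $0$. Then $y$ vanishes at all nodes numbered above $z_t$. It follows that
$$y_{z_0}=1,\qquad y_{z'_0}=0,\qquad R(y)\le1/s\le4/k .$$

We claim that $y^tL_Gy\ge k/4$. This is clear if $y$ changes by at least $2/5$ across an edge of a heavy row, so assume that it never does.

Call a node *ordinary* unless it is one of $z_1,\dots,z_{t-1}$, or is outside the heavy rows and has two successors. All successors of an ordinary node other than $z_0$ are ordinary. Let $n_u\le2k$ be the number of heavy-row nodes numbered at least $u$. We show by downward induction that, for ordinary $u$,
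$$\operatorname{dist}(y_u,\{0,1\})\le n_u/(20k)\le1/10 .$$

This is trivial for $z_0$, for $z_t$ and for nodes without successors. Any other ordinary node with one successor copies its value. There remains a heavy-row node with successors in its own row. These successors are close to the same element of $\{0,1\}$, since otherwise some heavy edge would carry a change of at least $2/5$. A vertical successor shifts their mean by at most $1/(20k)$. This completes the induction.

Consequently $y\ge0.9$ on the row of $z_0$, and $y\le0.1$ on the other heavy row. In each of the $k-1$ columns not containing $z_0$, no two non-ordinary nodes are adjacent. So $y$ changes by at least $0.8$ across one or two consecutive edges of that column. Hence $y^tL_Gy\ge0.32(k-1)\ge k/4$, as claimed.

At $\eta=0$ we have $e^tAe=82k(k-1)\mu<82/k$. Extend $y$ by zero outside the square, keep it fixed, and let $\eta>0$. Each term of $R(y)$ is continuous at $\eta=0$: this is clear where $f_u>0$ at $\eta=0$, and the other terms are at most $4\eta$.

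There are finitely many orderings, so a single $\eta$ ensures $R(y)\le5/k$ and $e^tAe\le82/k$ for all of them. Lemma 2 gives $\kappa\ge(k/4)/(920/k)\ge k^2/4000$. □

With $k=m$ we get $\kappa\ge n/4000$. For the unperturbed factorization $\kappa=\nu_1$, so the bound on $\nu_1$ in (5.1) is optimal up to the factor $n^{o(1)}$.

With $k=\lfloor m^{2/3}\rfloor$ and $h=1/m$, we get five-point matrices, with coefficients depending on $h$, for which
$$\kappa(D^{-1}A)\le3h^{-2}\qquad\text{but}\qquad\kappa(B^{-1}A)\ge c\,h^{-4/3},$$
where $c>0$ is an absolute constant. By the bound of [13] quoted in the introduction, no vector $x$ and no ordering with $\ell=O(h^{-1})$ can satisfy (1.3) once $h$ is small. The same applies to any weaker condition that would guarantee $\kappa=O(h^{-1})$ for (1.2).

**Problem 2.** Take two copies of the complete binary tree of depth $t\ge2$, and identify corresponding leaves. Then $n=3\cdot2^t-2$. In each copy, a node of depth $i-1$ is joined to its two children by edges of weights $2^{-i}$ and $4t\,2^{-i}$. Take $\mu=2^{-t}/t$.

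**THEOREM 4.** *For this matrix, every ordering and every positive diagonal $P$ give*
$$\kappa(B^{-1}A)\ge\frac{2^t}{1520\,t^2}\ge\frac{\kappa(D^{-1}A)}{4560\,(\log_2n)^3}.$$

*Proof.* From each of the two tree roots $a$ and $a'$, follow the heaviest edge to a successor, until a leaf or a node without successors is met. Each path descends in its own tree. The walk follows it with probability at least $(1-\frac1{4t})^t\ge\frac34$.

Name the paths so that their ends satisfy $z\le z'$. If $z=z'$, replace $z$ by the preceding node of the first path. Now $z<z'$, and $z$ is not on the second path. Hence $y=h_z$ satisfies
$$y_a\ge\tfrac34,\qquad y_{a'}\le\tfrac14,\qquad R(y)=f_z\le5t\,2^{-t}.$$

The unit flow from $a$ to $a'$ that carries $2^{-i}$ on each edge of depth $i$ has energy at most $2t$. The Cauchy–Schwarz inequality gives $y^tAy\ge(y_a-y_{a'})^2/(2t)\ge1/(8t)$. Also $e^tAe=2t(1+4t)\mu\le9t\,2^{-t}$.

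Lemma 2 gives the first inequality. The second follows from $\kappa(D^{-1}A)\le3t2^t$ and $t\le\log_2n$. □

**Problem 3.** For $k\ge2$, take cycles of lengths $2j^2$, $j=2,\dots,k$. Join them in a chain by single edges with distinct ends. Let $A$ be the singular Laplacian of this graph with unit weights. Then $d\le4$ and $n\le k^3$.

**THEOREM 5.** *Take any ordering for which the unperturbed $B$ has the same null space as this matrix $A$. For some consistent right-hand side, the conjugate gradient method needs at least $k\ge n^{1/3}$ iterations to bring the relative error in the $A$-seminorm below $1/(2\sqrt k)$.*

*Proof.* Here $p_u=f_u$ by (2.2). The assumption therefore means that every node but the last has a successor, and so has an increasing path to the last node. Each connecting edge is then increasing in the direction of the last node.

It follows that the numbering has exactly one local maximum on each cycle, and hence exactly one local minimum. These minima are the only nodes with two successors. If $v,v'$ are the successors of the minimum on cycle $j$, put $b_j=e_v-e_{v'}$. By (2.3),
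$$B=A-\tfrac12\sum_jb_jb_j^t .$$

The potential $A^+b_j$ is constant on each of the other cycles. The effective resistance between $v$ and $v'$ is $b_j^tA^+b_j=2(1-j^{-2})$. Thus $BA^+b_j=j^{-2}b_j$, and $j^2$ is an eigenvalue. So is $1$, since $A-B$ has rank less than $n-1$.

Choose an initial error whose component for the eigenvalue $j^2$ has squared $A$-seminorm
$$\zeta_j=2\binom{2k}{k+j}4^{-k},\qquad j=1,\dots,k,$$
so that $\sum\zeta_j<1$. Let $\psi$ be a polynomial of degree less than $k$ with $\psi(0)=1$. The difference of order $2k$ of $j\mapsto\psi(j^2)$ vanishes:
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\psi(j^2)=0 .$$
Therefore
$$\Big(\sum_j\zeta_j\psi(j^2)^2\Big)^{1/2}\ge\sum_j\zeta_j|\psi(j^2)|\ge\binom{2k}k4^{-k}\ge\frac1{2\sqrt k}.$$
After fewer than $k$ iterations, the seminorm of the error equals the left side for some such $\psi$. □

The exponent $1/3$ in (5.2) is thus optimal over the class of Theorem 2. Two extensions remain open: matrices with arbitrarily many nonzeros per row, and factorizations that also update offdiagonal entries.

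## Appendix

**LEMMA 3.** *Consider one run of a splitting in Algorithm 1, at scale $\rho$.*

*(a) Fix an arc $u\to v$ within $X$ and a number $b>0$. Given the run up to any carving, the probability that a later carving takes $v$ and leaves $u$ free, the arc having length at most $b$ just before that carving, is at most $b/\rho$. The same bound holds from the start of the run.*

*(b) The run terminates, and it is accepted with probability at least $1/2$.*

*Proof.* (a) We may assume $b<\rho$. Condition on the state just before a carving at which $u$ and $v$ are free and the arc has length at most $b$. If the radius $\theta$ suffices to take $v$, then $\theta+b$ suffices to take $u$. The exponential law has no memory. So, given that $v$ is taken, $u$ is left with probability at most $1-\exp(-b/\rho)\le b/\rho$. Since $v$ is taken only once, summing over the carvings proves (a).

(b) Every node of $X$ has a path of admissible arcs to $a$, of initial length at most $L\gamma\rho$. At the top level this follows from the choice of that level. At lower levels it holds because $X$ was carved in an accepted run.

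*One arc.* Suppose that $u$ has an admissible arc to a node carved by round $t$. We claim that $u$ is carved by round $t+d$. By (4.7), from then on every heaviest arc from $u$ to a carved node of $X$ is admissible. So $u$ can stay free through a later round only if the weight of its heaviest such arc strictly increases during that round. This can happen at most $d-1$ times, which proves the claim. Termination follows.

*A short path.* Fix a path $u_m\to\dots\to u_0$ in $X$ of initial length less than $\rho$, and put $J=\lceil7\ln(8N^2)\rceil$. We claim that $u_m$ is carved at most $d(J+1)$ rounds after $u_0$, except with probability at most $1/(8N^2)$.

Call a node *reached* if it is carved, or has an arc of initial length less than $\rho$ to a carved node of $X$. By (4.8), a node that is not reached is free and still has its initial factor.

Once $u_0$ is carved, let $j$ be the largest index for which $u_j$ is reached. Call a carving a *trial* if it increases $j$. While $j<m$, a trial occurs within $d$ rounds, because $u_j$ is carved within that time and $u_{j+1}$ is then reached.

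Given the state before a carving, let $\theta$ be the least radius, if any, that makes it a trial. At that radius the child contains some $u_i$ with $i>j$, or the head of an arc shorter than $\rho$ from such a $u_i$. The nodes $u_i,\dots,u_m$ are free and have their initial factors. The radius $\theta+2\rho$ therefore takes $u_m$.

Each trial thus takes $u_m$ with conditional probability at least $\exp(-2)$. The probability that $u_m$ is not reached after $J$ trials is at most
$$(1-\exp(-2))^J\le\exp(-J/7)\le1/(8N^2).$$
Once reached, $u_m$ is carved within $d$ further rounds. This proves the claim.

*All paths.* Choose one short path for each ordered pair of nodes that has one. With probability at least $7/8$, the preceding bound holds for all of them.

Now take a path of admissible arcs from any node to $a$, of initial length at most $L\gamma\rho$. Starting from $a$, cut it into pieces, each consisting of a maximal subpath of length less than $\rho$ and the next arc, if there is one. Every piece but the last has length at least $\rho$, so there are at most $L\gamma+1$ pieces. Each piece takes at most $d(J+2)\le14dL$ rounds. The total is at most $T$.

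Hence condition 2 of the acceptance test fails with probability at most $1/8$. Condition 1 fails with probability at most $N\exp(-L)=1/8$. If condition 3 fails, some arc of length less than $\rho/(4dN)$ had its head taken and its tail left free. There are at most $dN$ arcs, so by (a) this has probability at most $1/4$. The three probabilities add up to at most $1/2$. □
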